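# Gaussian Task Variation Makes Deep ReLU Networks Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage-based meta-learning models the weights of each task as a Gaussian perturbation of a central network, with one variance per layer. For ReLU networks this model appears intractable, because learning it is cryptographically hard when the variances are zero. We show that small positive variances remove the hardness. For fully connected ReLU networks of any fixed depth, a polynomial-time algorithm learns the central function and the covariance of the task distribution to any accuracy. It needs two noisy scalar labels per task, on inputs drawn from a common pool. The weights and the input distribution are arbitrary within polynomial bounds, provided that inputs rarely lie near a kink or switch off an entire layer. No skip connections, intermediate labels or chosen queries are used. The problem is hard again if only the last layer varies, or if whole layers may be inactive.

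## 1 Introduction

Meta-learning uses many small datasets to find what a family of tasks has in common. Chen et al. [1] describe this common structure by a central network and a shrinkage variance for each module. They show that a train–validation split estimates such a prior consistently in a one-dimensional normal example, and they leave more general models open.

The intended models are deep networks, and there the main obstacle is computation. With all variances equal to zero, the problem contains ordinary learning of a ReLU network, which is hard under standard assumptions [2, 3]. Existing guarantees for deep meta-learning therefore usually assume that a nonconvex problem can be solved exactly [4, 5].

We prove that variation between tasks makes the problem tractable. If every layer varies by a suitable inverse-polynomial amount, networks of every fixed depth can be meta-learned in polynomial time. Two facts drive the proof. First, the covariance of labels across tasks encodes every hidden layer, up to an unknown linear map and an unknown factor that changes with the input. Second, ReLU satisfies an antisymmetric identity that lets a convex procedure learn from this encoding without identifying the map, the factor or any neuron.

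We know of no earlier polynomial-time guarantee for meta-learning plain deep ReLU networks from their outputs alone. Appendix A compares the result with earlier work and credits the tools that we borrow.

## 2 Hierarchical Bayes formulation for ReLU networks

Write $\bar h=(1,h)$, with the constant coordinate indexed by $0$. A network of depth $L\ge2$ has modules $\theta=(\theta_1,\dots,\theta_L)$, each a weight matrix with a bias column. It computes

$$h_0=x,\qquad z_\ell=\theta_\ell\bar h_{\ell-1},\qquad h_\ell=(z_\ell)_+\ \ (\ell<L),\qquad f_\theta(x)=h_L=z_L\in\mathbb R. \tag{1}$$

As in [1], the parameters of a task are

$$\theta_\ell=\phi_\ell+\sigma_\ell\xi_\ell, \tag{2}$$

where all entries of $\xi$ are independent standard normals. The center $\phi$ and the scales $\sigma_\ell$ are unknown. Let $\sigma_{\max}=\max_\ell\sigma_\ell\le1$. The learner knows the architecture and a positive lower bound $\sigma_{\min}$ on the scales.

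**Data.** As in episodic training on a fixed dataset, tasks share a pool of inputs. The pool $x_1,\dots,x_m$ is drawn independently from an unknown distribution. Task $t$ draws its own $\theta$ and two independent uniform indices $i_t,i_t'$. It reveals the indices, a training label $y_t$ and a validation label $y_t'$. These labels are $f_\theta(x_{i_t})$ and $f_\theta(x_{i_t'})$ plus independent $\mathcal N(0,\tau^2)$ noises. Performance is measured on fresh inputs.

**Size.** Fix $\epsilon,\delta\in(0,1/2)$. Let $n$ be a known number, larger than an absolute constant, that bounds $L$, the input dimension, all widths, $\|\bar x\|$, every $\|\phi_\ell\|_{\rm op}$, $\tau^2$ and $\log(1/(\epsilon\delta\sigma_{\min}))$. Constants in $O(\cdot)$ are absolute. Running times count arithmetic operations and standard matrix factorizations. Unmarked norms are Euclidean or Frobenius.

**Definition (Regular inputs).** An input is *regular* if the central network satisfies both of the following at that input:

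1. Every hidden preactivation has absolute value at least $n^{5L}\sigma_{\max}$.
2. Every hidden layer has at least one active unit.

We write $\pi$ for the probability that an input is not regular.

The first condition keeps a typical task from flipping any unit. It holds everywhere if, for example, inputs and weights are integers, the biases of layer $\ell$ are odd multiples of $2^{-\ell}$, and $\sigma_{\max}\le n^{-6L}$. If instead the preactivations have densities bounded by $n$, it fails with probability at most $n^{O(L)}\sigma_{\max}$. We impose no rank, incoherence or identifiability condition.

## 3 Learning strategy

The algorithm first attaches a vector to every pool input, and then learns to predict that vector at new inputs.

**Features on the pool.** The two labels of a task have independent noise, so their product is unbiased for the second moment of the task function. Set

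$$\hat\mu_i=\frac mT\sum_{t:\,i_t=i}y_t,\qquad \hat M_{ii'}=\frac{m^2}T\sum_{t:\,(i_t,i_t')=(i,i')}y_ty_t',\qquad \hat\Gamma=\frac{\hat M+\hat M^\top}2-\hat\mu\hat\mu^\top, \tag{3}$$

where $T$ is the number of tasks. Let $P_\ell$ be the number of parameters in module $\ell$, and put

$$r=\prod_\ell(1+P_\ell)-1,\qquad R=r+2\le n^{3L},\qquad D=R^6,\qquad H=n^{4L}.$$

Take the positive semidefinite matrix of rank at most $r$ nearest to $\hat\Gamma$, and write it as the Gram matrix of $\hat G_1,\dots,\hat G_m\in\mathbb R^r$. The feature of $x_i$ is

$$g_i=\tfrac12\big(1,\ \hat\mu_i/H,\ \hat G_i/H\big)\in\mathbb R^R. \tag{4}$$

Appendix C shows that some linear function of $g_i$ approximates $p_\ell(x_i)\bar h_\ell(x_i)$. The scalar $p_\ell(x_i)$ counts the active paths above layer $\ell$. It depends on the deeper layers, so even the part of $g$ that encodes the first layer may be a complicated function of $x$.

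**Exchangeable forecasts.** We therefore forecast $gg^\top$ by a positive definite matrix $X(c)$, where $c$ is a context vector computed from $x$. The forecast is asked to imitate a posterior draw, which is exchangeable with the truth. Define

$$U(c,X,Y)=c\otimes(X\otimes Y-Y\otimes X).$$

Writing $\hat{\mathbb E}$ for the average over the pool, we require

$$\big\|\hat{\mathbb E}\,U(c,X(c),gg^\top)\big\|\le\eta,\qquad g_i^\top X(c_i)^{-1}g_i\le mD\quad\text{for all }i. \tag{5}$$

The second requirement prevents the forecast from vanishing in a direction where the truth does not. Appendix B.1 shows that (5) can be met in polynomial time for any data.

Exchangeability is enough because of the following identity. If $h=z_+$, then for every real $u$,

$$(u-h)\big(2uh-z(u+h)\big)=|z|\,(u-h)^2. \tag{6}$$

The left side is antisymmetric in $(u,h)$ and affine in $z$. Its mean is thus zero when $u$ is an exchangeable forecast and $z$ is linear in the context. The right side then forces $u=h$ wherever $z\neq0$. A homogeneous version of (6) works despite the factors $p_\ell$. Each round of forecasting therefore learns one more layer.

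**Algorithm 1: Meta-learning by exchangeable forecasts.**

1. Compute $g_1,\dots,g_m$ from (3) and (4).
2. Set $c_0(x)=\bar x/n$, padded with zeros to length $R^2$.
3. For $\ell=1,\dots,L$, use Lemma 2 to fit a map $X$ satisfying (5) on the pairs $(c_{\ell-1}(x_i),g_i)$. Set $X_\ell(x)=X(c_{\ell-1}(x))$ and $c_\ell(x)=\operatorname{vec}(X_\ell(x))/4$.
4. Set $\hat g(x)=X_L(x)e_1/(2e_1^\top X_L(x)e_1)$, where $e_1$ is the first basis vector.
5. Return $\hat f(x)=2H\hat g_2(x)$ and $\psi(x)=2H\hat g_{3:R}(x)$.

The values of $T$ and $\eta$ are set in Appendix C.

## 4 Theoretical evaluation

**Theorem 1 (Polynomial-time meta-learning).** *Suppose that $\pi\le\delta^2n^{-41L}$, and take $m=\lceil n^{40L}/\delta\rceil$. Algorithm 1 uses*

$$\big(n/(\epsilon\delta\sigma_{\min})\big)^{O(L^2)}$$

*tasks and time, and its outputs can be evaluated within the same time bound.*

*With probability at least $1-3\delta$, there are a set $\mathcal G$ of inputs of probability at least $1-2\delta$ and a map $\theta\mapsto w_\theta\in\mathbb R^r$, with zero mean and identity covariance under (2), such that every $x\in\mathcal G$ satisfies*

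$$|\hat f(x)-f_\phi(x)|\le\epsilon,\qquad \mathbb E_\theta\big(f_\theta(x)-\hat f(x)-\langle w_\theta,\psi(x)\rangle\big)^2\le\epsilon^2. \tag{7}$$

Thus $\hat f$ estimates the central function, and $\langle\psi(x),\psi(x')\rangle$ estimates the covariance across tasks. The accuracy $\epsilon$ may be far below the variation between tasks.

**Adaptation.** Given $N$ examples $(x'_i,y_i)$ of a new task, adapt by the shrinkage estimate

$$\hat w=\operatorname*{argmin}_w\ \tau^{-2}\sum_{i=1}^N\big(y_i-\hat f(x'_i)-\langle w,\psi(x'_i)\rangle\big)^2+\|w\|^2.$$

**Corollary 1.** *Let $\tau>0$. On the event of Theorem 1, fix $N$ training inputs and a test input $x$, all in $\mathcal G$. The root mean squared error of $\hat f(x)+\langle\hat w,\psi(x)\rangle$ for $f_\theta(x)$ exceeds that of the best affine function of the labels, chosen with knowledge of $\phi$ and $\sigma$, by at most $2\epsilon(1+H\sqrt N/\tau)$.*

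**A Gaussian center.** Appendix C of [1] also places a centered normal prior on $\phi$. In that model, regularity needs no assumption on the input distribution.

**Corollary 2.** *Let $\phi\sim\mathcal N(0,s^2I)$ with $0<s\le1$. Suppose that every hidden width is at least $\log_2(n^{42L}/\delta^3)$ and that $\sigma_{\max}\le s\delta^3n^{-48L}$. For every input distribution with $\|\bar x\|\le n$, the hypotheses of Theorem 1 hold with probability at least $1-2\delta$ over $\phi$.*

**Frozen and inactive layers.** For the lower bounds we assume that some keyed family of Boolean functions has polynomial-size, constant-depth majority circuits, yet cannot be predicted with probability $3/4$ in polynomial time from uniform labelled examples. This follows from the decisional Diffie–Hellman assumption or from the hardness of factoring [3].

**Proposition 1 (Hardness).** *Under this assumption, in each setting below there is a constant depth at which no $\operatorname{poly}(n)$-time algorithm achieves $|\hat f-f_\phi|\le1/4$ on 90% of inputs with probability $0.85$.*

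1. *All inputs are regular, but only the last module varies, or none does.*
2. *Every $\sigma_\ell$ equals $n^{-6L}$ and the first regularity condition holds, but the second is dropped.*

## 5 Conclusions

A layer with zero variance needs no adaptation, but such layers can hide a computation from every efficient learner. When all layers vary slightly, the covariance across tasks reveals enough to learn a regular network of any fixed depth, together with a model for adapting it.

The theorem concerns small variances and a shared input pool, and its exponents are far from practical. It recovers the first two moments of the prior in function space, rather than the parameters $\phi$ and $\sigma$. It leaves open large variances, tasks that never share inputs, and the behavior of gradient-based meta-training.

## References

[1] Y. Chen, A. L. Friesen, F. Behbahani, D. Budden, M. W. Hoffman, A. Doucet, and N. de Freitas. Modular meta-learning with shrinkage. *NeurIPS Workshop on Meta-Learning*, 2019.

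[2] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 2009.

[3] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 2004.

[4] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

[5] S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

[6] N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

[7] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.

[8] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[9] S. Chen, A. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

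[10] A. Daniely, N. Srebro, and G. Vardi. Most neural networks are almost learnable. *NeurIPS*, 2023.

[11] A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. *NeurIPS*, 2023.

[12] I. Canales-Martínez et al. Polynomial time cryptanalytic extraction of neural network models. *EUROCRYPT*, 2024.

[13] D. Boneh, R. DeMillo, and R. Lipton. On the importance of checking cryptographic protocols for faults. *EUROCRYPT*, 1997.

[14] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[15] P. Gopalan, M. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. *COLT*, 2022.

[16] A. Bärmann, S. Pokutta, and O. Schneider. Emulating the expert: Inverse optimization through online learning. *ICML*, 2017.

[17] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

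[18] S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre. Semi-algebraic approximation using Christoffel–Darboux kernel. *Constructive Approximation*, 2021.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[20] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

## A Related work

General bounds for multi-task representation learning concern exact empirical risk minimizers [4, 5]. Efficient algorithms are known for linear representations [6], and for two-layer networks whose tasks depend on a low-dimensional projection of specially distributed inputs [7]. Daniely [8] learns hierarchical models of arbitrary depth when every example carries a hierarchy of labels, each a simple function of earlier ones. Our bound is polynomial only at fixed depth, but every label we use is the scalar output of the whole network.

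For a single ReLU network, the algorithm of [9] needs Gaussian inputs and time exponential in the network size. The algorithm of [10] treats random networks, with an exponent that grows with $1/\epsilon$. Learning remains hard after one random perturbation of the weights [11]. That construction uses inactive units to hide the perturbation, and part 2 of Proposition 1 borrows this device. Polynomial-time extraction attacks [12] choose their queries adaptively and read outputs at high precision. The idea that perturbed runs reveal a secret computation comes from fault analysis in cryptography [13].

The potential argument in Lemma 2 is Blackwell's [14]. Controlling one unknown test by controlling a whole linear family of tests is familiar from multicalibration [15] and online inverse optimization [16]. Antisymmetric games appear in dueling bandits [17]. Quantities like $g^\top X^{-1}g$ are used to recover functions from moment matrices in [18]. Generalization follows from Occam's razor [19]. Our contribution is to combine these tools, through identity (6), with the encoding of hidden layers in the task covariance.

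## B Analysis of the forecasts

Throughout this appendix, $g_i\in\mathbb R^R$ and $c_i\in\mathbb R^{R^2}$ have norm at most one. The tensors $U(c,X,Y)$ then lie in $\mathbb R^D$.

### B.1 Fitting one forecast

**Lemma 1.** *Given $S\in\mathbb R^D$ and $\|c\|\le1$, a deterministic procedure finds in time $\operatorname{poly}(D,\|S\|)$ a matrix $X=\mathsf X(S,c)\succ0$ with $\operatorname{tr}X\le2$ and*

$$\langle S,U(c,X,gg^\top)\rangle+g^\top X^{-1}g\le R+2\qquad\text{for all }\|g\|\le1. \tag{8}$$

*Proof.* Put $\alpha=1/(R(1+2\|S\|))$. Consider

$$\Phi(X,Y)=\langle S,U(c,X,Y)\rangle+\operatorname{tr}(X^{-1}Y)$$

on the compact convex sets $\{X\succeq\alpha I,\ \operatorname{tr}X\le2\}$ and $\{Y\succeq0,\ \operatorname{tr}Y\le1\}$. It is continuous, convex in $X$ and linear in $Y$.

Given $Y$, the choice $X=Y+\alpha I$ is feasible. Antisymmetry gives $U(c,X,Y)=\alpha U(c,I,Y)$, so the first term of $\Phi$ is at most $2\alpha\sqrt R\|S\|\le1$. The second is at most $R$. By the minimax theorem, $\min_X\max_Y\Phi\le R+1$.

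The function $X\mapsto\max_Y\Phi(X,Y)$ is convex and $(2\|S\|+\alpha^{-2})$-Lipschitz. Its value, a subgradient and the projection onto its domain are all obtained by eigendecomposition. Projected subgradient descent reaches additive error one in polynomial time. □

**Lemma 2.** *Let $0<\eta\le1$ and $K=\lceil36D/\eta^2\rceil$. In time $\operatorname{poly}(m,K)$ one can find a map $c\mapsto X(c)\succ0$ with $\operatorname{tr}X(c)\le4$ that satisfies (5). The map can be evaluated in time $\operatorname{poly}(K)$. It belongs to a data-independent family of at most $(3K)^{(D+2)^2}$ maps.*

*Proof.* Start from $S_0=0$. For $k=1,\dots,K$, round $S_{k-1}$ entrywise to the nearest integer tensor $\tilde S_k$, and set

$$U_k=\hat{\mathbb E}\,U(c,\mathsf X(\tilde S_k,c),gg^\top),\qquad \lambda_k=\hat{\mathbb E}\,g^\top\mathsf X(\tilde S_k,c)^{-1}g,\qquad S_k=S_{k-1}+U_k.$$

Since $\|X\otimes Y-Y\otimes X\|^2\le2\|X\|^2\|Y\|^2$, we have $\|U_k\|\le3$. Rounding moves $S_{k-1}$ by at most $\sqrt D/2$. Hence (8) gives

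$$\|S_k\|^2+2\lambda_k\le\|S_{k-1}\|^2+2(R+2)+3\sqrt D+9\le\|S_{k-1}\|^2+D.$$

Summing shows that the average of the $U_k$ has norm at most $\sqrt{D/K}$, and that the average of the $\lambda_k$ is at most $D$.

By Carathéodory's theorem, the average of the pairs $(U_k,\lambda_k)$ is a convex combination of $D+2$ of them. Gaussian elimination finds the weights $q_k$. Round each weight up to a multiple $q_k'$ of $1/K$, and define

$$X(c)=\sum_kq_k'\,\mathsf X(\tilde S_k,c).$$

The new weights sum to at most two, which gives the trace bound. By linearity, the first quantity in (5) is at most $\sqrt{D/K}+3(D+2)/K\le\eta$. The function $X\mapsto g^\top X^{-1}g$ is convex and decreasing, so

$$\hat{\mathbb E}\,g^\top X(c)^{-1}g\le\sum_kq_k\lambda_k\le D.$$

Each of the $m$ terms is therefore at most $mD$.

Finally, the map is specified by $D+2$ weights in $\{0,1/K,\dots,1\}$ and $D+2$ integer tensors with entries in $[-K,K]$. This gives the count. □

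### B.2 Learning the layers

Assume now that the first coordinate of every $g_i$ is $1/2$. Let $B\ge\max(m,D,n)$ and $\eta\le1/(2B)$.

**Definition (Visible networks).** A network $\theta$ is *$(B,\eta)$-visible* if the following hold at every pool input.

1. We have $\|\theta_\ell\|,\|z_\ell\|\le B$, and every hidden preactivation has absolute value at least $1/B$.
2. For $\ell=1,\dots,L$ there are scalars $p_\ell(x_i)$ with $1/B\le|p_\ell(x_i)|\le B$, and vectors $a_{\ell,j}$ that do not depend on $i$ and have norm at most $B$, such that
$$|\langle a_{\ell,j},g_i\rangle-p_\ell(x_i)\bar h_{\ell,j}(x_i)|\le\eta\qquad\text{for all }j\ge0. \tag{9}$$
3. At the output, $p_L=1$ and $a_{L,0}=2e_1$.

**Proposition 2.** *For every $(B,\eta)$-visible network, the function $\hat g$ of Algorithm 1 satisfies*

$$\max_i|\langle a_{L,1},\hat g(x_i)\rangle-f_\theta(x_i)|\le B^{O(L)}\sqrt\eta.$$

The algorithm never uses $\theta$, $p_\ell$ or $a_{\ell,j}$, so one run serves all visible networks.

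*Proof of Proposition 2.* Write $\lesssim$ for an inequality up to a factor $B^{O(1)}$. All functions are evaluated on the pool. For $\ell\ge1$, define

$$v_{\ell,j}=a_{\ell,0}^\top X_\ell\,a_{\ell,j},\qquad \omega_\ell=v_{\ell,0},\qquad \Delta_\ell=\max_{i,j}\left|\frac{v_{\ell,j}}{\omega_\ell}-\bar h_{\ell,j}\right|.$$

Also put $v_0=\bar x$, $\omega_0=1$ and $\Delta_0=0$. Each $v_{\ell,j}$ is a linear function of $c_\ell$ whose coefficient vector has norm at most $4B^2$. By Cauchy–Schwarz, (5) and (9),

$$\omega_\ell\ge\frac{\langle a_{\ell,0},g\rangle^2}{g^\top X_\ell^{-1}g}\ge\frac1{4B^2mD}. \tag{10}$$

We will show that $\Delta_\ell\lesssim\Delta_{\ell-1}+\sqrt\eta$.

*Notation for one unit.* Fix $\ell\ge1$ and $j\ge1$. Abbreviate $z=z_{\ell,j}$, $h=h_{\ell,j}$, $p=p_\ell$, $\omega=\omega_{\ell-1}$ and $X=X_\ell$. Let $\tilde z=(\theta_\ell v_{\ell-1})_j/\omega$. Then $|\tilde z|\lesssim1$ and $|\tilde z-z|\lesssim\Delta_{\ell-1}$. Both $\omega$ and $\omega\tilde z$ are linear in $c_{\ell-1}$.

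For a symmetric matrix $Y$, write

$$Y_{00}=a_{\ell,0}^\top Ya_{\ell,0},\qquad Y_{01}=a_{\ell,0}^\top Ya_{\ell,j},\qquad Y_{11}=a_{\ell,j}^\top Ya_{\ell,j}.$$

We measure the error of the forecast by

$$Q=X_{11}-2hX_{01}+h^2X_{00}=(a_{\ell,j}-ha_{\ell,0})^\top X(a_{\ell,j}-ha_{\ell,0}).$$

We have $0\le Q\lesssim1$, and Cauchy–Schwarz gives

$$|X_{01}-hX_{00}|\le\sqrt{X_{00}Q}. \tag{11}$$

*Antisymmetric tests.* Consider

$$J_1=X_{11}Y_{00}-Y_{11}X_{00},\qquad J_2=X_{11}Y_{01}-Y_{11}X_{01},\qquad J_3=X_{01}Y_{00}-Y_{01}X_{00}.$$

For $Y=gg^\top$, each of $\omega J_k$ and $\omega\tilde zJ_k$ is a fixed linear functional of $U(c_{\ell-1},X,Y)$, with norm $\lesssim1$. By (5),

$$|\hat{\mathbb E}\,\omega J_k|+|\hat{\mathbb E}\,\omega\tilde zJ_k|\lesssim\eta. \tag{12}$$

By (9), the triple $(Y_{00},Y_{01},Y_{11})$ is within $B^{O(1)}\eta$ of $p^2(1,h,h^2)$. We substitute this exact triple from now on, which preserves (12). The tests become

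$$J_1=p^2(X_{11}-h^2X_{00}),\qquad J_2=p^2(hX_{11}-h^2X_{01}),\qquad J_3=p^2(X_{01}-hX_{00}).$$

In particular $J_1=p^2Q+2hJ_3$, so (11) gives $|J_1|+|J_3|\lesssim\sqrt Q$.

*Positivity.* For a hidden unit, $2h-z=|z|$, $h^2=|z|h$ and $zh^2=|z|h^2$. These give the homogeneous form of (6), namely $2J_2-zJ_1=p^2|z|Q$. Therefore

$$p^2|z|Q=(2J_2-\tilde zJ_1)+(\tilde z-z)J_1. \tag{13}$$

For the output unit we have $h=z$, and so

$$p^2Q=(J_1-2\tilde zJ_3)+2(\tilde z-z)J_3. \tag{14}$$

Multiply (13) or (14) by $\omega$ and average over the pool. On the left, every term is nonnegative, and each value of $Q$ has a coefficient of at least $B^{-O(1)}$ by (10) and visibility. On the right, (12) controls the first bracket. With $Q_*=\max_iQ(x_i)$, we obtain

$$Q_*\lesssim\eta+\Delta_{\ell-1}\sqrt{Q_*}.$$

Hence $\sqrt{Q_*}\lesssim\Delta_{\ell-1}+\sqrt\eta$. By (10) and (11), the same bound holds for $|X_{01}/X_{00}-h|$, and thus for $\Delta_\ell$.

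Induction gives $\Delta_L\le B^{O(L)}\sqrt\eta$. This finishes the proof, because $v_{L,1}/\omega_L=\langle a_{L,1},\hat g\rangle$. □

## C Derivation of the main guarantee

Let $F_x(\theta)$ be the output of the *frozen* network at $x$. In this network, each ReLU is replaced by the identity if it is active under $\phi$ at $x$, and by zero otherwise. Then $F_x$ is affine in each module.

For any parameter $\theta$, define $\xi$ by (2). Let $k_\theta\in\mathbb R^r$ list the nonconstant monomials in $\xi$ that have at most one factor from each module. There is a vector $G(x)\in\mathbb R^r$ such that

$$F_x(\theta)=f_\phi(x)+\langle k_\theta,G(x)\rangle,\qquad 1+\|k_\theta\|^2=\prod_\ell(1+\|\xi_\ell\|^2). \tag{15}$$

The vector $k_\theta$ has zero mean and identity covariance, both for Gaussian $\xi$ and for independent uniform signs.

**Lemma 3.** *For every $x$, both $f_\theta(x)$ and $F_x(\theta)$ have $L^4$ norm at most $H/2$ under (2). In particular, $f_\phi(x)^2+\|G(x)\|^2\le H^2/4$. If $x$ is regular, then:*

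1. *Whenever $\|\xi\|\le n^2$, the hidden preactivations under $\theta$ have the same signs as under $\phi$, and have absolute value at least $\sigma_{\min}$.*
2. *The $L^2$ distance between $f_\theta(x)$ and $F_x(\theta)$ is at most $He^{-n^4/32}$.*

*Proof.* Put $M=1+n+\|\xi\|$. By induction, both networks satisfy $\|\bar h_\ell\|,\|z_\ell\|\le nM^\ell$. There are $P\le2n^3$ parameters, so $\mathbb E\|\xi\|^{4L}\le(P+4L)^{2L}\le n^{8L}$. The $L^4$ norm of $nM^L$ is therefore at most $n^{3L+1}\le H/2$.

Since ReLU is 1-Lipschitz,

$$\|z_\ell^\theta-z_\ell^\phi\|\le\sigma_{\max}nM^\ell+M\|z_{\ell-1}^\theta-z_{\ell-1}^\phi\|,$$

where the last term is absent for $\ell=1$. The left side is thus at most $\ell nM^\ell\sigma_{\max}$, which is at most $H\sigma_{\max}$ when $\|\xi\|\le n^2$. Regularity now gives part 1.

On that event the two networks agree. Gaussian concentration bounds its complement by $e^{-n^4/8}$, and Hölder's inequality gives part 2. □

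**Lemma 4.** *Suppose that all pool inputs are regular, and let $e^{-n^4/40}\le\zeta\le1$. With $T=\operatorname{poly}(n^L,m,1/\zeta,1/\delta)$ tasks, there is with probability at least $1-\delta$ an orthogonal matrix $O$ such that, for all $i$,*

$$|\hat\mu_i-f_\phi(x_i)|\le\zeta,\qquad\|\hat G_i-OG(x_i)\|\le2m\sqrt\zeta.$$

*Proof.* The statistics $\hat\mu_i$ and $\hat M_{ii'}$ are unbiased for $\mathbb Ef_\theta(x_i)$ and $\mathbb Ef_\theta(x_i)f_\theta(x_{i'})$. Their variances are at most $m^2n^{O(L)}/T$. By Lemma 3, replacing $f_\theta$ with the frozen network changes these moments by at most $H^2e^{-n^4/32}$.

Chebyshev's inequality and a union bound give the claim about $\hat\mu$. They also show that $\hat\Gamma$ is entrywise within $\zeta$ of $\Gamma=\mathbf G\mathbf G^\top$, where $\mathbf G$ has rows $G(x_i)^\top$.

Let $\hat{\mathbf G}$ have rows $\hat G_i^\top$, and put $\Gamma'=\hat{\mathbf G}\hat{\mathbf G}^\top$. Since $\Gamma$ is positive semidefinite of rank at most $r$, we have $\|\Gamma'-\Gamma\|\le2m\zeta$. Write $\|\cdot\|_*$ for the nuclear norm. Polar decomposition gives

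$$\begin{aligned}\min_O\|\hat{\mathbf G}-\mathbf GO^\top\|^2&=\operatorname{tr}\Gamma+\operatorname{tr}\Gamma'-2\|\Gamma^{1/2}\Gamma'^{1/2}\|_*\\&\le\|\Gamma^{1/2}-\Gamma'^{1/2}\|^2\le\|\Gamma-\Gamma'\|_*.\end{aligned}$$

The last step is the Powers–Størmer inequality [20], valid for all positive semidefinite matrices. The right side is at most $2m^{3/2}\zeta$. □

*Proof of Theorem 1.* For sufficiently large absolute constants $C_1$ and $C_2$, set

$$B=m(n/\sigma_{\min})^{C_1L},\qquad\eta=\epsilon^2B^{-C_2L},\qquad\zeta=\big(\eta/(4mB)\big)^2.$$

Then $\log(1/\zeta)=O(L^2n)=O(n^3)$, so Lemma 4 applies. Take $T$ from that lemma. The bounds on tasks and time follow from Lemmas 2 and 4.

All pool inputs are regular except with probability $m\pi\le\delta$. In Steps 1 and 2 we work on this event and on the event of Lemma 4. There, $\|g_i\|\le1$.

*Step 1: nearby networks are visible.* For any parameter $\vartheta$, put $a(\vartheta)=2H(0,1,Ok_\vartheta)$. Suppose that the entries of $\vartheta$ are bounded by $2n$. Then (15) gives $\|k_\vartheta\|\le(n/\sigma_{\min})^{O(L)}$, and Lemma 4 gives

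$$\|a(\vartheta)\|\le B,\qquad|\langle a(\vartheta),g_i\rangle-F_{x_i}(\vartheta)|\le\eta. \tag{16}$$

Take any $\theta$ whose $\xi$ has entries $\pm1$. Since $\|\xi\|\le n^2$, Lemma 3 and the bounds in its proof give the first condition of visibility. Also, $\theta$ has the same active units as $\phi$ on the pool.

For $1\le\ell<L$ and $j\ge0$, define a parameter $\vartheta^{\ell,j}$ as follows.

- Its first $\ell$ modules equal those of $\theta$.
- Every row of module $\ell+1$ selects coordinate $j$ of $\bar h_\ell$.
- Every later module has all weights equal to one and all biases equal to zero.

Let $A_u(x)$ be the number of active units of layer $u$ under $\phi$. Evaluating the frozen network gives

$$F_{x_i}(\vartheta^{\ell,j})=p_\ell(x_i)\,\bar h^\theta_{\ell,j}(x_i),\qquad p_\ell(x)=\prod_{u=\ell+1}^{L-1}A_u(x).$$

Regularity implies $1\le p_\ell(x_i)\le n^L$. By (16), $\theta$ is $(B,\eta)$-visible with $a_{\ell,j}=a(\vartheta^{\ell,j})$ and $a_{L,1}=a(\theta)$.

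*Step 2: the pool is fitted.* For $C_2$ large enough, Proposition 2 and (15) give, for every sign vector $\xi$ and every $i$,

$$\big|\hat f(x_i)-f_\phi(x_i)+\langle k_\theta,\,O^\top\psi(x_i)-G(x_i)\rangle\big|\le\epsilon/4.$$

Square this and average over the signs. The result is $\operatorname{err}(x_i;O)\le\epsilon/4$, where

$$\operatorname{err}(x;O)^2=(\hat f(x)-f_\phi(x))^2+\|\psi(x)-OG(x)\|^2.$$

Fix in advance an $\epsilon/(4H)$-net of the orthogonal group in operator norm, with at most $(12H/\epsilon)^{r^2}$ elements. Since $\|G\|\le H$, some $O'$ in the net has $\operatorname{err}(x_i;O')\le\epsilon/2$ for all $i$.

*Step 3: generalization.* By Lemma 2, the triple $(\hat f,\psi,O')$ belongs to a family that does not depend on the data. Using $D\le n^{18L}$ and $\log(3K)\le n^4$, the logarithm of its size is at most

$$L(D+2)^2\log(3K)+r^2\log(12H/\epsilon)\le n^{40L}/2.$$

Consider a fixed triple for which $\operatorname{err}>\epsilon/2$ has probability greater than $\delta$. The pool misses this set with probability at most $e^{-\delta m}\le\exp(-n^{40L})$. By a union bound, no such triple fits the pool, except with probability $\delta$.

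The three failure probabilities sum to at most $3\delta$. Let $\mathcal G$ be the set of regular inputs with $\operatorname{err}(x;O')\le\epsilon/2$. Its probability is at least $1-\delta-\pi\ge1-2\delta$. Put $w_\theta=O'k_\theta$. By (15), the $L^2$ distance between $F_x(\theta)$ and $\hat f(x)+\langle w_\theta,\psi(x)\rangle$ equals $\operatorname{err}(x;O')$. Part 2 of Lemma 3 now gives (7). □

## D Additional proofs

*Proof of Corollary 1.* Compare the true model with the one whose task function is $\hat f+\langle w_\theta,\psi\rangle$, using the same $\theta$ and the same noise. Take an affine predictor with label coefficients $b$. By (7) and Minkowski's inequality, its root mean squared errors in the two models differ by at most $\epsilon(1+\|b\|_1)$.

Since $w_\theta$ has zero mean and identity covariance, the shrinkage estimate is the optimal affine predictor in the second model. In either model, the optimal mean squared error is at least $\tau^2\|b\|^2$ and at most the prior variance, which is at most $H^2$. Both optimal predictors therefore have $\|b\|_1\le H\sqrt N/\tau$. Apply the comparison once to each of them. □

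*Proof of Corollary 2.* The standard bound on Gaussian matrix norms gives $\|\phi_\ell\|_{\rm op}\le n$ for all $\ell$, except with probability $Le^{-n^2/8}\le\delta$.

Fix $x$ and condition on the preceding layers. The preactivations of a layer are then independent centered normals with variance at least $s^2$. Each lies in $[-t,t]$ with probability at most $t/s$, and each is positive with probability $1/2$. A union bound gives

$$\mathbb E_\phi\pi\le Ln^{5L+1}\sigma_{\max}/s+L\delta^3n^{-42L}\le\delta^3n^{-41L}.$$

Markov's inequality completes the proof. □

*Proof of Proposition 1.* Let $\chi:\{0,1\}^d\to\{0,1\}$ be drawn from the unpredictable family, and use uniform inputs. For an integer $u$,

$$\mathbf 1[u\ge1]=2(u-\tfrac14)_+-2(u-\tfrac34)_+.$$

Thus a constant-depth ReLU network computes $\chi$, with polynomially bounded weights and all hidden preactivations at least $1/4$ in absolute value. Its architecture does not depend on the key. Identity gates carry values between layers.

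For part 1, end the circuit with an identity gate, and add a unit of constant value one to each hidden layer. Take $\sigma_L\in\{0,n^{-6L}\}$ and set all other scales to zero. Every input is regular. The last hidden layer depends on $x$ only through $\chi(x)$, so all tasks can be simulated from the values of $\chi$ on the pool.

For part 2, append the two single-unit layers $u=(\chi-\tfrac12)_+$ and $u'=(\tfrac14-u)_+$, with output $4u'=1-\chi$. All hidden preactivations still have absolute value at least $1/4$. By the perturbation bound in the proof of Lemma 3, a task flips no unit except with probability $e^{-n^4/8}$. When no unit flips, $u=0$ if $\chi(x)=0$, and $u'=0$ if $\chi(x)=1$. The output then depends only on $\chi(x)$ and the last two modules, whose law is known. Tasks can again be simulated, up to negligible error.

In either case, rounding $\hat f$ predicts $\chi$ on a fresh input with probability at least $0.85\cdot0.9-o(1)>3/4$. This contradicts the assumption. □
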